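# Worst-Case Absorption Times of Fixed Acceptance Tables on Sparse k-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-temperature Simulated Annealing can be generalized by assigning an arbitrary acceptance probability to every pair of energies. We study how much such a table can achieve in the worst case, when it is used with single-variable flips and without restarts or a schedule. We give one explicit table that solves every satisfiable instance with $n$ Boolean variables and at most $\Delta n$ constraints of arity at most $k$ in expected time $\mathrm{poly}(n)\,2^{(1-\sigma)n}$, where $\Delta\ge1$ and $\sigma=2^{-k}/(600k^3\Delta)$. The factor $2^{-k}$ is unavoidable. For every $k\ge3$ we construct a $k$-CNF with $n$ clauses on which every table, even one optimized for that formula, needs $2^{(1-8\cdot2^{-k})n-3}$ expected steps from a uniform start. Irreversibility is also unavoidable: on a 2-CNF with $n$ clauses, every table that defines a reversible chain needs $2^{n-4}$ expected steps from a uniform start.

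## Introduction

A local search method for a satisfiability problem is a Markov Chain that is absorbed when it finds a solution. Ermon et al. (2014) used this view to treat algorithm design as an optimization problem. In their main application, the chain proposes a uniformly random variable flip. It accepts the flip with probability $\theta_{E,E'}$, where $E$ and $E'$ are the numbers of violated constraints before and after. They optimized the whole table $\theta$ numerically on small formulas. On a family with a large energy plateau, the result was far faster than Simulated Annealing (SA) (Kirkpatrick, Gelatt, and Vecchi 1983) at its best fixed temperature.

Those computations require the entire state space, so they leave the asymptotic power of the method open: *How much faster than exhaustive search is the best acceptance table guaranteed to be?*

The closest worst-case guarantees use resources that a table does not have. Hirsch (1998; 2000) proved a bound $2^{\alpha n}$ with $\alpha<1$ for a greedy method on a class of linear-size formulas, using restarts from random assignments. The walk of Schöning (1999) takes time $\mathrm{poly}(n)(2-2/k)^n$ on $k$-SAT, using both restarts and access to the violated clauses. Lower bounds are known for particular SAT heuristics (Hirsch 2000; Zhou, He, and Nie 2009), and for the Metropolis rule on other problems (Chen et al. 2023; Doerr et al. 2023). Lissovoi, Oliveto, and Warwicker (2023) showed that a different acceptance rule can outperform Metropolis on benchmark functions. We know of no earlier result showing that a fixed table beats $2^n$ exponentially on all satisfiable sparse formulas, or determining how large the improvement can be.

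We answer the question up to a factor $O(k^3\Delta)$ in the savings. Write the worst-case time of the best table as $2^{(1-\sigma)n}$, where the instances are satisfiable and have at most $\Delta n$ constraints of arity at most $k$. For $k\ge3$ and $\Delta\ge1$ we prove

$$\frac{2^{-k}}{600\,k^3\Delta}\;\le\;\sigma\;\le\;8\cdot2^{-k}. \tag{1}$$

The left inequality is achieved by a table that depends only on $n$, $k$ and $\Delta$. The right inequality holds even if the table is globally optimized for each instance. We also show that the savings drop to zero for reversible chains, the class for which Ermon et al. proved a convexity theorem.

Our table defines an unbiased random walk with a small downhill bias, normalized so that its total rate never exceeds a parameter $g$. However deceptive the landscape is, this bias costs no more than adding $g$ variables, which is a factor $2^g$. Near an almost isolated solution, about a $1/k$ share of that rate points toward the solution. This gains a factor of about $1+g/(kd)$ at each distance $d$, and roughly $(n/g)^{g/k}$ in total. The gain exceeds the loss once $n/g$ is somewhat larger than $2^k$.

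## Acceptance Tables and Absorption Times

Throughout, $k\ge2$ and $\Delta\ge1$. A **$(k,\Delta)$-instance** is a satisfiable list of $m\le\Delta n$ constraints on $n\ge2$ Boolean variables, each involving at most $k$ variables. A $k$-CNF has clauses of at most $k$ literals.

The energy $E(x)$ is the number of constraints violated by $x\in\{0,1\}^n$, and $S=\{x:E(x)=0\}$ is the set of solutions. We write $x^i$ for $x$ with variable $i$ flipped, and $x^W$ for $x$ with all variables in $W$ flipped. Also, $[n]=\{1,\dots,n\}$ and $u^+=\max\{u,0\}$.

**Definition 1** (Ermon et al. 2014)**.** *An **acceptance table** is an array of numbers $\theta_{E,E'}\in[0,1]$. It defines a Markov Chain in which solutions are absorbing, and a state $x\notin S$ moves to each neighbor $x^i$ with probability*

$$p_{x\to x^i}=\tfrac1n\,\theta_{E(x),E(x^i)}$$

*and otherwise stays at $x$.*

The absorption time $\tau$ counts all steps, including rejected proposals. For an instance $\mathcal I$, let $T(\mathcal I,\theta)$ be the expectation of $\tau$, possibly infinite, when the start is uniform on $\{0,1\}^n$. Starting uniformly on the non-solutions can only increase it.

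**Definition 2.** *The **worst-case savings** of acceptance tables are*

$$\sigma(k,\Delta)=1-\limsup_{n\to\infty}\frac1n\log_2\,\max_{\mathcal I}\,\inf_\theta\,T(\mathcal I,\theta),$$

*where $\mathcal I$ ranges over the $(k,\Delta)$-instances with $n$ variables.*

Note that the table is chosen after the instance. We call a chain **reversible** if some positive vector $\pi$ satisfies

$$\pi(x)\,p_{x\to y}=\pi(y)\,p_{y\to x}\qquad\text{for all }x,y\notin S. \tag{2}$$

For fixed-temperature SA and for multicanonical sampling (Berg and Neuhaus 1992), this holds with $\pi(x)$ a function of $E(x)$.

## Designing a Table That Beats Exhaustive Search

For an integer $0\le g\le n$, let $a=g/k$ and define

$$\theta^{(g)}_{E,E'}=\frac{1+a\,(1-E'/E)^+}{1+a}\qquad(E\ge1). \tag{3}$$

All uphill and sideways moves have the same acceptance probability. A downhill move receives a bonus proportional to the fraction of the energy that it removes. Scaling energy differences by the current energy goes back at least to Bohachevsky, Johnson, and Stein (1986), who used it to penalize uphill moves.

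**Theorem 1.** *Let $g=\lfloor n/(600\cdot2^kk^2\Delta)\rfloor$. On every $(k,\Delta)$-instance and from every initial state, the table $\theta^{(g)}$ satisfies*

$$\mathbb E[\tau]\le O(n^2\log n)\cdot2^{(1-\sigma_0)n},\qquad \sigma_0=\frac{2^{-k}}{600\,k^3\Delta}.$$

*The implied constant is absolute.*

We prove the theorem in continuous time. Let $Y_t$ be the process that flips variable $i$ at rate $1+\lambda_i(x)$ when in state $x$, where

$$\lambda_i(x)=a\,\frac{(E(x)-E(x^i))^+}{E(x)}\quad\text{if }x\notin S,\qquad\lambda_i(x)=0\quad\text{if }x\in S.$$

Until it first reaches $S$, this is the chain of $\theta^{(g)}$ with steps taken at the events of a Poisson process of rate $n(1+a)$. It is convenient to let $Y_t$ keep moving afterwards. Let $P_t(x,y)$ denote its transition probabilities.

A violated constraint can be repaired by at most $k$ different flips, so $\sum_i(E(x)-E(x^i))^+\le kE(x)$. Hence

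$$\sum_{i=1}^n\lambda_i(x)\le g\qquad\text{for every }x. \tag{4}$$

### Bounding the Loss

The first lemma uses nothing about the landscape except (4).

**Lemma 1.** *Let $t_0=\frac12\ln(4n)$. For all states $x$ and $y$, we have $P_{t_0}(x,y)\ge2^{-n-g-1}$.*

*Proof.* When the Hamming distance from $Y_t$ to $y$ is $d$, it decreases at rate at least $d$. By (4), it increases at rate at most $n+g-d$.

Let $Z_t$ count the ones among $n+g$ independent bits that each flip at rate 1, with $Z_0=d_H(x,y)$. From the value $d$, this count decreases at rate exactly $d$ and increases at rate exactly $n+g-d$.

Run the two processes independently while $d_H(Y_t,y)<Z_t$. When the two values are equal, accompany every decrease of $Z_t$ by a decrease of the distance, and every increase of the distance by an increase of $Z_t$. The rate bounds make this possible. Then $d_H(Y_t,y)\le Z_t$ at all times, and

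$$P_{t_0}(x,y)\ge\Pr[Z_{t_0}=0]\ge\Big(\frac{1-e^{-2t_0}}2\Big)^{n+g}\ge2^{-n-g}\Big(1-\frac1{4n}\Big)^{2n}\ge2^{-n-g-1}.\qquad\square$$

### Bounding the Gain

In this subsection we assume $1\le g\le n/(300k^2\Delta)$. We fix a solution $s$ such that at most $2g$ of its neighbors are solutions.

For $W\subseteq[n]$, let $\nu_C$ be the number of variables of constraint $C$ that lie in $W$, and define

$$\Gamma(W)=\sum_C\nu_C(\nu_C-1),\qquad\Lambda(W)=\sum_{i\in W}\lambda_i(s^W).$$

Thus $\Gamma$ measures the interaction among the incorrectly set variables, and $\Lambda$ is the part of the bias that points toward $s$.

**Lemma 2.** *If $|W|=d\ge4g$, then $\Lambda(W)\ge a\,(1-4\Gamma(W)/d)^+$.*

*Proof.* Write $\Gamma=\Gamma(W)$. We may assume $\Gamma<d/4$.

At most $\Gamma$ elements of $W$ share a constraint with another element of $W$. At most $2g$ elements $i$ have $s^i\in S$. Each remaining element $i$ belongs to a constraint that is violated by $s^i$ and contains no other element of $W$. These constraints are distinct, and $s^W$ violates all of them. Hence

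$$E(s^W)\ge d-2g-\Gamma\ge d/4.$$

Let $v_C(W)\in\{0,1\}$ indicate that $s^W$ violates $C$, and consider the sum $\sum_{i\in W}\big(v_C(W)-v_C(W\setminus\{i\})\big)$. If $\nu_C\le1$, it equals $v_C(W)$, because $s$ satisfies $C$. If $\nu_C\ge2$, it is at least $v_C(W)-\nu_C$, and hence at least $v_C(W)-\nu_C(\nu_C-1)$. Summing over $C$ gives

$$\sum_{i\in W}\big(E(s^W)-E(s^{W\setminus\{i\}})\big)\ge E(s^W)-\Gamma.$$

Therefore $\Lambda(W)\ge a(1-\Gamma/E(s^W))\ge a(1-4\Gamma/d)$. □

A small uniformly random set has small $\Gamma$. The difficulty is that the bias might steer the chain toward atypical sets. The next proof rules this out by keeping $W$ inside a uniformly random set with only $g$ more elements.

**Lemma 3.** *Under the assumptions of this subsection,*

$$\sum_yP_{1/k}(y,s)\ge\frac12\Big(\frac{n}{300\,gk^2\Delta}\Big)^{g/k}.$$

*Proof.* **Reversing time.** Consider a trajectory on $[0,1/k]$ that ends at $s$. Given its initial state, its density with respect to the jump times is

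$$\prod_{\text{jumps}}(1+\lambda)\cdot\exp\Big(-\int_0^{1/k}\Big(n+\sum_i\lambda_i(Y_t)\Big)dt\Big)\;\ge\;e^{-a}\,e^{-n/k}\prod_{\text{jumps}}(1+\lambda).$$

Here $\lambda$ denotes the bias of the jump taken, and we used (4). The factor $e^{-n/k}$ is the density of the reversed trajectory under the unbiased walk started at $s$, in which each variable flips at rate 1. Summing over all trajectories that end at $s$ gives

$$\sum_yP_{1/k}(y,s)\ge e^{-a}\;\mathbb E\prod_{\text{jumps}}(1+\lambda), \tag{5}$$

where the trajectory is now the time reversal of that unbiased walk.

Write its successive states as $s^{W_0},\dots,s^{W_\ell}$, with $W_\ell=\emptyset$, and let $d_j=|W_j|$. Set $D=\lfloor n/(8k^2\Delta)\rfloor$, so that $D\ge4g$. The variable $d_0$ is binomial with mean

$$\mu=\tfrac n2(1-e^{-2/k})\ge\frac n{2k}\ge\max\{2D,8\}.$$

Its variance is at most $\mu$, so Chebyshev's inequality gives $\Pr[d_0\ge D]\ge1/2$.

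Condition on any sequence of sizes $(d_0,\dots,d_\ell)$ with $d_0\ge D$. All sequences of sets with these sizes that change one element at a time are equally likely. Thus $W_0$ is uniform, and each step inserts or deletes a uniformly chosen element, as the sizes prescribe.

**Changing the deletion rule.** Keep the law of $W_0$ and the insertion rule. At a deletion from a set $W$ of size $d$, instead remove $i\in W$ with probability

$$q_i=\frac{1+\lambda_i(s^W)}{d+\Lambda(W)}\ge\frac1{d+g}.$$

Let $\widetilde{\mathbb E}$ denote expectation under this new law. We have $\frac1d(1+\lambda_i(s^W))=q_i\,(1+\Lambda(W)/d)$, and the factors in (5) that come from insertions are at least 1. Therefore

$$\mathbb E\Big[\prod_{\text{jumps}}(1+\lambda)\;\Big|\;d_0,\dots,d_\ell\Big]\ge\widetilde{\mathbb E}\prod_{j:\,d_{j+1}<d_j}\Big(1+\frac{\Lambda(W_j)}{d_j}\Big). \tag{6}$$

**Enclosing $W_j$ in a uniform set.** Under the new law, we construct sets $R_j\supseteq W_j$ such that $R_j$ is a uniformly random $(d_j+g)$-element subset of $[n+g]$.

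Choose $R_0$ uniformly, and let $W_0$ be a uniform $d_0$-element subset of $R_0\cap[n]$. By symmetry, $W_0$ has the correct law. Now suppose $W\subseteq R$, with $|W|=d$ and $|R|=d+g$.

- At a deletion, remove a uniform element $u$ from $R$. If $u\in W$, remove it from $W$ as well. Otherwise remove $i\in W$ with probability $\frac{d+g}{g}\big(q_i-\frac1{d+g}\big)$. These numbers are nonnegative and sum to 1, and the overall probability of removing $i$ from $W$ is $q_i$.
- At an insertion, the sets $[n]\setminus W$ and $[n+g]\setminus R$ both have $n-d$ elements, and both contain $[n]\setminus R$. Take a bijection $\phi$ from the first to the second that fixes $[n]\setminus R$ pointwise. Insert a uniform $i\in[n]\setminus W$ into $W$, and insert $\phi(i)$ into $R$.

Both operations preserve $W\subseteq R$. They change $R$ by a uniform deletion or insertion, so $R$ remains uniform.

It follows that two given variables both lie in $W_j$ with probability at most $((d_j+g)/n)^2$. When $d_j\ge4g$, this yields

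$$\widetilde{\mathbb E}\,\Gamma(W_j)\le mk^2\Big(\frac{5d_j}{4n}\Big)^2\le\frac{2k^2\Delta\,d_j^2}{n}. \tag{7}$$

**Summing over distances.** The sizes go from $d_0\ge D$ to 0 in unit steps. So for each integer $d\in[4g,D]$ we can fix an index $j$ with $d_j=d$ and $d_{j+1}=d-1$.

By concavity, $\ln(1+cu)\ge c\ln(1+u)$ for $c\in[0,1]$ and $u\ge0$. Lemma 2 and (7) then give

$$\widetilde{\mathbb E}\ln\Big(1+\frac{\Lambda(W_j)}d\Big)\ge\Big(1-\frac{8k^2\Delta d}{n}\Big)\ln\Big(1+\frac ad\Big)\ge\frac a{d+a}-\frac{8k^2\Delta a}{n}.$$

The last step uses $u/(1+u)\le\ln(1+u)\le u$. The sum of the right side over $d\in[4g,D]$ is at least

$$a\ln\frac{D+1+a}{4g+a}-a\;\ge\;a\ln\frac{n}{40\,gk^2\Delta}-a.$$

All other factors in (6) are at least 1. By Jensen's inequality, (6) is therefore at least $\big(n/(40e\,gk^2\Delta)\big)^a$. We substitute this into (5), and use $\Pr[d_0\ge D]\ge1/2$ and $40e^2<300$. □

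### Combining the Bounds

We use the alternative between many solutions and an almost isolated solution, an idea familiar from Paturi, Pudlák, and Zane (1999).

*Proof of Theorem 1.* We claim that from any state $x$, the process $Y_t$ visits $S$ by time $t_0+1$ with probability at least $2^{a-n-2}$.

Suppose first that $|S|\ge2^{2g}$, which includes the case $g=0$. Lemma 1 gives $\Pr[Y_{t_0}\in S]\ge2^{g-n-1}$, and the claim follows.

Suppose instead that $|S|<2^{2g}$. A nonempty subset of the cube in which every point has at least $r$ neighbors inside the subset has at least $2^r$ points. To see this, split it along a coordinate on which it is not constant, and apply induction on $r$ to both halves. Hence some solution $s$ has fewer than $2g$ neighbors in $S$.

Our choice of $g$ ensures $n/(300gk^2\Delta)\ge2^{k+1}$. Lemmas 1 and 3 give

$$P_{t_0+1/k}(x,s)=\sum_yP_{t_0}(x,y)\,P_{1/k}(y,s)\ge2^{-n-g-1}\cdot\tfrac12\cdot2^{g+a}=2^{a-n-2}.$$

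This proves the claim.

By the Markov property, the expected time to reach $S$ is at most $(t_0+1)2^{n-a+2}$. The expected number of discrete steps is $n(1+a)$ times the expected time. Since $\sigma_0n-1\le a\le n$, the theorem follows. □

The factor $2^{-k}$ was needed only to pay for Lemma 1. It disappears if restarts are allowed, as in the setting of Hirsch (1998).

**Corollary 1.** *With uniform restarts, the table (3) with $g=\lfloor n/(600k^2\Delta)\rfloor$ solves every $(k,\Delta)$-instance in $\mathrm{poly}(n)\,2^{(1-1/(600k^3\Delta))n}$ expected steps.*

*Proof.* In each trial, start uniformly and take a Poisson number of steps with mean $n(1+a)/k$. If $|S|\ge2^{2g}$, the initial state is a solution with probability at least $2^{2g-n}$. Otherwise Lemma 3 applies to some solution, and a trial succeeds with probability at least $2^{a-n-1}$. □

## Limits of Optimized Tables

We now show that, without restarts, the factor $2^{-k}$ cannot be removed. Both lower bounds in this section rest on a standard stationarity argument.

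**Lemma 4.** *Let $\pi\ge0$ satisfy (2). Suppose that $\pi=1$ on a nonempty set $H$ of non-solutions, and that $\pi\le1$ on every non-solution adjacent to a solution. Then*

$$T(\mathcal I,\theta)\ge\frac{|H|^2}{2^{n+1}|S|}.$$

*Proof.* Start the chain uniformly on $H$, and let $\mu_t(x)$ be the probability that it is at $x\notin S$ after $t$ steps. Initially $\mu_0\le\pi/|H|$. This bound persists, since by (2)

$$\mu_{t+1}(y)\le\frac1{|H|}\sum_{x\notin S}\pi(x)\,p_{x\to y}=\frac{\pi(y)}{|H|}\sum_{x\notin S}p_{y\to x}\le\frac{\pi(y)}{|H|}.$$

Each solution has $n$ neighbors, and each neighbor moves to it with probability at most $1/n$. Hence $\Pr[\tau=t]\le|S|/|H|$ for every $t\ge1$, and

$$\mathbb E[\tau]\ge\sum_{t\ge0}\Big(1-\frac{t|S|}{|H|}\Big)^+\ge\frac{|H|}{2|S|}.$$

A uniform start on the cube lies in $H$ with probability $|H|/2^n$, and is then uniform on $H$. □

**Smooth energy landscapes:** If no flip changes the energy by more than one, then every table with finite absorption time satisfies (2) for a suitable $\pi\ge0$. We therefore look for a formula with this property, a unique solution, and very many assignments of energy one. Define

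$$G_{n,k}=\bigwedge_{i=1}^n\big(\neg x_i\vee x_{i+1}\vee\dots\vee x_{\min\{i+k-1,\,n\}}\big),$$

whose last clause is $\neg x_n$. Each variable occurs at most $k$ times. Unit propagation shows that the all-zero assignment is the only solution.

**Theorem 2.** *For all $n\ge k\ge3$ and every acceptance table $\theta$,*

$$T(G_{n,k},\theta)\ge2^{n-3}\big(1-2^{1-k}\big)^{2n}\ge2^{(1-8\cdot2^{-k})n-3}.$$

*Proof.* Group the ones of an assignment into *clusters*, placing two successive ones in the same cluster when their positions differ by at most $k-1$. Clause $i$ is violated exactly when position $i$ holds the last one of a cluster. Thus the energy is the number of clusters.

Changing a zero to a one creates a cluster, adds to a cluster, or merges two clusters. So every flip changes the energy by at most one, and the energies that occur form an interval $\{0,\dots,M\}$.

If $\theta_{j,j-1}=0$ for some $1\le j\le M$, then a chain started at energy $j$ is never absorbed, and $T=\infty$. Otherwise define

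$$w_1=1,\qquad w_{j+1}=w_j\,\frac{\theta_{j,j+1}}{\theta_{j+1,j}}\quad(1\le j<M).$$

The vector $\pi(x)=w_{E(x)}$ is nonnegative and satisfies (2). Every neighbor of the solution has energy one, so Lemma 4 applies with $H=\{x:E(x)=1\}$.

It remains to bound $|H|$. Let $h_n$ count the strings of length $n$ that are concatenations of the blocks $1,\,10,\,\dots,\,10^{k-2}$. Each has a single cluster, so $|H|\ge h_n$. We have $h_n=2^{n-1}$ for $1\le n<k$, and $h_n=\sum_{j=1}^{k-1}h_{n-j}$ for $n\ge k$.

Let $\psi=2(1-2^{1-k})\in(1,2)$. By Bernoulli's inequality,

$$\psi^{k-1}(2-\psi)=2(1-2^{1-k})^{k-1}\ge2\big(1-(k-1)2^{1-k}\big)\ge1.$$

This is equivalent to $\sum_{j=1}^{k-1}\psi^{-j}\ge1$. Induction then gives $h_n\ge\psi^{n-1}\ge\psi^n/2$.

Lemma 4 now yields $T\ge\psi^{2n}/2^{n+3}$, which is the first inequality. The second follows from $1-u\ge4^{-u}$ for $0\le u\le1/2$. □

Theorems 1 and 2 prove (1) for $\sigma=\sigma(k,\Delta)$, and the same bounds hold when the instances are restricted to $k$-CNFs. In particular, $\sigma(k,\Delta)=2^{-(1+o(1))k}$ as $k\to\infty$ whenever $\Delta=2^{o(k)}$.

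For $k\ge4$ we have $(1-2^{1-k})^2>1-1/k$. On $G_{n,k}$, the optimal table is then exponentially slower than the worst-case guarantee of Schöning's algorithm.

**Reversible chains:** Finally, we consider the hard family of Ermon et al. (2014). For $b\ge0$ and $p\ge1$, let

$$F_{b,p}=\bigwedge_{i=1}^b\big[(\neg x_1\vee y_i)\wedge(x_1\vee\neg y_i)\big]\;\wedge\;\bigwedge_{i=1}^p(x_1\vee r_i)\;\wedge\;(\neg x_1\vee z_1)\wedge(\neg x_1\vee\neg z_1).$$

This is a 2-CNF with $n=b+p+2$ variables and $n+b$ clauses. Their experiments showed exponential growth in $p$ for SA, but not for an optimized table. The next theorem proves such a separation and extends it beyond SA. The table in its last part is the move acceptance rule studied by Lissovoi, Oliveto, and Warwicker (2023).

**Theorem 3.**

1. *If the chain of $\theta$ on $F_{0,p}$ is reversible, then $T(F_{0,p},\theta)\ge2^{n-4}$.*
2. *If the chain of $\theta$ on $F_{b,p}$ is reversible with $\pi(x)$ a function of $E(x)$, then $T(F_{b,p},\theta)\ge2^{n-2b-4}$.*
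3. *The table with $\theta_{E,E'}=1$ for $E'\le E$ and $\theta_{E,E'}=1/n$ for $E'>E$ has $T(F_{b,p},\theta)=O(n^5\log n)$, uniformly in $b$ and $p$.*

*Proof.* When $x_1=1$, the energy is $1+\#\{i:y_i=0\}$. When $x_1=0$, it is $\#\{i:y_i=1\}+\#\{i:r_i=0\}$. So there are two solutions, which differ in $z_1$, and their non-solution neighbors have energy $1$ or $b+1$. Each of these energy levels contains $2^{p+1}$ assignments with $x_1=1$.

For part 2, let $H$ be whichever of these levels has the larger value of $\pi$, and scale that value to 1. Lemma 4 gives $T\ge2^{2p+2}/2^{n+2}=2^{n-2b-4}$.

For part 1, consider an assignment with $x_1=1$ and exactly one $r_i$ equal to zero. It has energy one, and so do all its neighbors. Hence $T=\infty$ if $\theta_{1,1}=0$. Suppose that $\theta_{1,1}>0$. The level $H=\{x:E(x)=1\}$ is connected under single flips, and transitions between neighbors in $H$ are positive and symmetric. So (2) forces $\pi$ to be constant on $H$, and Lemma 4 applies as before.

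For part 3, let $\ell=\lceil n\ln(2n)\rceil$. If $x_1=1$, a single step sets it to zero with probability at least $1/n^2$. Once $x_1=0$, consider the following events over the next $\ell$ steps.

- The variable $x_1$ is never proposed. This has probability $(1-1/n)^\ell=\Omega(1/n)$.
- Every other variable is proposed at least once. Given the first event, this has probability at least $1-ne^{-\ell/n}\ge1/2$.
- None of the $\ell$ independent acceptance coins would allow an uphill move. This has probability $(1-1/n)^\ell=\Omega(1/n)$.

If all three occur, each $y_i$ and $r_i$ is set correctly and stays correct. So from any state, the chain is absorbed within $\ell+1$ steps with probability $\Omega(n^{-4})$. The bound follows from the Markov property. □

The constant table $\theta^{(0)}$ defines a reversible chain, and by Lemma 1 it takes $\mathrm{poly}(n)\,2^n$ expected steps on every satisfiable instance. Restricting Definition 2 to reversible chains therefore gives savings of exactly zero, for all $k\ge2$ and $\Delta\ge1$.

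## Conclusion

We studied single-flip local search with a fixed energy-based acceptance table and no restarts. On satisfiable instances of bounded arity and density, one explicit table beats exhaustive search by an exponential factor, while tables that define reversible chains cannot do so in the worst case. For $k\ge3$, the worst-case savings are $2^{-k}$ up to a factor $O(k^3\Delta)$, whether the table is fixed in advance or optimized for each instance.

We have not closed this remaining factor. In particular, Theorem 1 gives no savings bounded away from zero as the density grows. Whether $\inf_\Delta\sigma(k,\Delta)>0$ for fixed $k$ is left open.

## References

Berg, B. A., and Neuhaus, T. 1992. Multicanonical ensemble: A new approach to simulate first-order phase transitions. *Physical Review Letters* 68(1):9–12.

Bohachevsky, I. O.; Johnson, M. E.; and Stein, M. L. 1986. Generalized simulated annealing for function optimization. *Technometrics* 28(3):209–217.

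Chen, Z.; Mikulincer, D.; Reichman, D.; and Wein, A. S. 2023. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.

Doerr, B.; El Ghazi El Houssaini, T.; Rajabi, A.; and Witt, C. 2023. How well does the Metropolis algorithm cope with local optima? arXiv:2304.10848.

Ermon, S.; Gomes, C. P.; Sabharwal, A.; and Selman, B. 2014. Designing fast absorbing Markov chains. In *Proceedings of the Twenty-Eighth AAAI Conference on Artificial Intelligence*.

Hirsch, E. A. 1998. Local search algorithms for SAT: Worst-case analysis. In *Scandinavian Workshop on Algorithm Theory*, 246–254. Springer.

Hirsch, E. A. 2000. SAT local search algorithms: Worst-case study. *Journal of Automated Reasoning* 24:127–143.

Kirkpatrick, S.; Gelatt, C. D.; and Vecchi, M. P. 1983. Optimization by simulated annealing. *Science* 220(4598):671–680.

Lissovoi, A.; Oliveto, P. S.; and Warwicker, J. A. 2023. When move acceptance selection hyper-heuristics outperform Metropolis and elitist evolutionary algorithms and when not. *Artificial Intelligence* 314:103804.

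Paturi, R.; Pudlák, P.; and Zane, F. 1999. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*.

Schöning, U. 1999. A probabilistic algorithm for k-SAT and constraint satisfaction problems. In *40th Annual Symposium on Foundations of Computer Science*, 410–414. IEEE.

Zhou, Y.; He, J.; and Nie, Q. 2009. A comparative runtime analysis of heuristic algorithms for satisfiability problems. *Artificial Intelligence* 173(2):240–257.
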